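# Full-Graph vs. Mini-Batch Training of Unrestricted GNNs: The Fan-Out Size Controls Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighbor sampling is usually treated as a cheap approximation of full-graph training. We prove that it also limits how much a graph neural network (GNN) can overfit, whatever the size, weights and input features of the network that produces the messages. Let $\beta$ be the fan-out size and $D$ the expected number of labeled neighbors of a node in a regular graph. For $D\gtrsim\log n$, the worst-case excess risk of unregularized least-squares training is $\Theta(\min\{1,\,1/\beta+\beta/D\})$. The choice $\beta\asymp\sqrt D$ is minimax optimal among all learning algorithms, while unregularized full-graph training has constant excess risk. Under deep linear propagation, the fan-out size becomes a spectral cutoff at the Kesten–Stigum threshold $\beta\lambda^2=1$. On random $d$-regular graphs this gives a sharp transition at $\beta_c=d^2/(4(d-1))$. Below it, $O(\log n)$ labels close the generalization gap. Above it, $n$ labels do not.

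## 1 Introduction

Full-graph training aggregates over every neighbor of a node. Mini-batch training aggregates over $\beta$ sampled neighbors (Hamilton et al., 2017). The two require different systems, so it matters whether exact aggregation produces a better model.

**Existing Gaps.** Liu et al. (2026) compare the two paradigms through the batch size and the fan-out size. Their generalization bound, for one-layer networks with bounded weights and features, tends to improve as $\beta$ grows. In their cross-entropy experiments, however, test accuracy falls at large fan-out sizes, which they explain heuristically. Their bound treats sampling as a source of error and does not capture a benefit from it. This leaves a basic question: *can a small fan-out size by itself make a GNN generalize, and if so, which fan-out size is best?*

**Challenges.** To isolate the effect of sampling, we let the network send an arbitrary message from every node. There is then no weight norm or parameter count to use, and the outputs are unbounded. Moreover, the leaves of a sampled tree are dependent, and cross-entropy penalizes large fluctuations only linearly.

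**Contribution.** We answer the question for networks that end in a neighbor aggregation.

▷ We bound the full-neighborhood test risk by the sampled training risk plus a term that does not depend on the network (Theorem 1). A second bound covers the accuracy of deep nonlinear networks trained with any loss (Theorem 2).

▷ We determine the worst-case excess risk at every fan-out size and show that $\beta\asymp\sqrt D$ is minimax optimal (Theorem 3). Weight decay and early stopping do not give full-graph training the same guarantee (Proposition 4).

▷ We locate the critical fan-out size for deep propagation (Theorem 5 and Corollary 6).

## 2 Preliminaries

**Graph.** The graph is undirected, with node set $V$, $n=|V|\ge2$ and no isolated nodes. Self-loops are allowed. Let $P(v,u)=1/\deg(v)$ for neighbors $u$ of $v$, and $P(v,u)=0$ otherwise. Let $\mu$ be uniform on $V$.

The training set consists of $m$ independent pairs $(v_i,y_i)$. Here $v_i\sim\mu$, and $y_i\in\{\pm1\}$ follows an arbitrary law given $v_i$. The test pair $(v,y)$ is a fresh draw. Write $f^*(v)=\mathbb E[y\mid v]$, and put
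$$D=m\,d_{\min}/n.$$

**GNN model.** An encoder assigns a message $z(u)\in\mathbb R$ to each node. We allow every $z\in\mathbb R^V$. The encoder is followed by $L\ge1$ rounds of mean aggregation, giving $f_z=P^Lz$.

The case $L=1$ includes mean-aggregation GCNs of any depth and width, with $z(u)$ the logit that $u$ sends in the last layer. Larger $L$ describes models that first predict and then propagate.

**Training and inference.** Mini-batch training grows a tree of depth $L$ from $v$. Each tree vertex independently draws $\beta$ uniform neighbors with replacement. The sampled output $\hat f_z(v)$ is the average of $z$ over the $B=\beta^L$ leaves. SGD with any batch size uses unbiased gradients of
$$\hat{\mathcal L}_\beta(z)=\frac1m\sum_{i=1}^m\mathbb E_{\rm tree}\,\ell(\hat f_z(v_i),y_i).$$
Full-graph training is the case $\beta=\infty$, where $\hat f_z=f_z$.

Inference uses all neighbors and clips the output to $[-1,1]$. Write $F_z=\operatorname{clip}(f_z)$ and
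$$\mathcal L_{\rm test}(z)=\mathbb E\,\ell(F_z(v),y),\qquad \operatorname{Gap}_\beta=\sup_{z\in\mathbb R^V}\big[\mathcal L_{\rm test}(z)-\hat{\mathcal L}_\beta(z)\big].$$

**Losses.** MSE is $\ell(t,y)=(t-y)^2$. CE is cross-entropy with a fixed label smoothing $\eta\in(0,\frac12)$:
$$\ell(t,y)=(1-\eta)\log(1+e^{-c_\eta yt})+\eta\log(1+e^{c_\eta yt}),\qquad c_\eta=\log\tfrac{1-\eta}{\eta}.$$
The factor $c_\eta$ only rescales the logits, so that both losses are minimized at $t=y$.

Positive constants $C,c$ may change between lines and depend at most on $\eta$. For a probability measure $\nu$, we write $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$ for the inner product and norm of $L^2(\nu)$.

## 3 Generalization of Mini-batch Training

### 3.1 Problem Setup

Let $\nu=\mu P^L$ be the law of a leaf. The operator $P^L:L^2(\nu)\to L^2(\mu)$ has singular values $1=s_1\ge s_2\ge\cdots$. Its singular value decomposition is
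$$q(v,u):=\frac{P^L(v,u)}{\nu(u)}=\sum_j s_j\psi_j(v)\varphi_j(u).$$
Let $q_k$ be the part of this sum with $j>k$, and define
$$\tau_k=\sum_{j>k}s_j^2,\qquad \kappa_k=\max_u\mathbb E_{v\sim\mu}\,q_k(v,u)^2,\qquad \omega_k=\max_{v,u}|q_k(v,u)|.$$
On a $d$-regular graph with $L=1$, we have $\tau_0=\kappa_0=\omega_0=n/d$.

### 3.2 Generalization Results

**Theorem 1 (Generalization with MSE and CE).** *Fix any graph, any label law, finite $\beta,L\ge1$ and $0\le k\le n$. Under CE, assume also that $m\ge C(B\kappa_k+\sqrt B\,\omega_k)\log n$. For $\delta\in(0,1)$, with probability at least $1-\delta-ne^{-m/(8\kappa_0)}$,*
$$\operatorname{Gap}_\beta\le C\left(\sqrt{\frac{k+\tau_k+\log(1/\delta)}{m}}+\frac{\beta^L\tau_k}{m}\right).$$
*Moreover, $\mathbb E\operatorname{Gap}_\beta\le C\big(\sqrt{(k+\tau_k)/m}+\beta^L\tau_k/m+ne^{-m/(8\kappa_0)}\big)$.*

*Remark 3.1.* On a regular graph with $L=1$ and $D\ge16\log n$, taking $k=0$ gives
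$$\mathbb E\operatorname{Gap}_\beta\le C\big(D^{-1/2}+\beta/D\big).\tag{1}$$
Under CE it suffices that $D\ge C\beta\log n$.

*Remark 3.2.* The encoder may sample its own inner layers. Suppose each leaf $u$ sends a random message with conditional mean $z(u)$. By convexity, the training risk is then at least $\hat{\mathcal L}_\beta(z)$. So Theorem 1 still applies, with inference using the mean messages.

The next result bounds the error of the sampled network itself, for labels in $\{1,\dots,K\}$.

- Each node $u$ has an arbitrary message law $\rho_u$ on $\mathbb R^w$. It represents all earlier layers, including their nonlinearities and sampling.
- The root $v$ samples $\beta$ neighbors and receives independent messages $Z_1,\dots,Z_\beta$ from their laws.
- It predicts $G_\theta(v,Z_1,\dots,Z_\beta)$, where $\theta\in\mathbb R^p$.

We assume that, for each $(v,y)$, whether $G_\theta=y$ is determined by the signs of at most $J$ polynomials of degree at most $J$ in $(\theta,Z_1,\dots,Z_\beta)$. A GCN that predicts the largest averaged logit has $w=J=K$ and $p=0$. Max pooling and ReLU output heads also satisfy the assumption.

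**Theorem 2 (Generalization of Accuracy).** *Let $\operatorname{err}$ and $\widehat{\operatorname{err}}$ be the test and training error probabilities of this sampled classifier. On any graph, with probability at least $1-\delta$, simultaneously for all $\theta$ and $(\rho_u)$,*
$$|\operatorname{err}-\widehat{\operatorname{err}}|\le C\sqrt{\frac{w\beta}{D}+\frac pm}\;\log^{3/2}\Big(e+\frac{JD}{\beta}\Big)+C\sqrt{\frac{\log(2/\delta)}m}.$$

**Obs. 1: The fan-out size bounds capacity at every batch size.** Both theorems are uniform over models, so they hold at every iterate of every optimizer. In Theorem 2, the $nw$ free message coordinates count as only $nw\beta/d_{\min}$ parameters, up to logarithms.

## 4 The Optimal Fan-Out Size

In this section $L=1$ and the graph is $d$-regular. Define the average variance of the messages within a neighborhood,
$$\sigma^2(z)=\mathbb E_{v\sim\mu}\operatorname{Var}_{u\sim P(v,\cdot)}z(u).$$
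Let $\mathcal P$ be the class of $d$-regular graphs on $n$ nodes with label laws such that $f^*=Pz^*$ for some $z^*$ with $\sigma^2(z^*)\le1$. Under MSE, the excess risk of a predictor $F$ is $\|F-f^*\|_\mu^2$.

**Theorem 3 (Sharp Dependence on the Fan-Out Size).** *Let $D\ge16\log n$.*

*(a) Fix any label law and any $z^*$ with $\|Pz^*\|_\infty\le1$. Under CE, assume $D\ge C\beta\log n$. Any training procedure whose output satisfies $\hat{\mathcal L}_\beta(\hat z)\le\hat{\mathcal L}_\beta(z^*)$ has*
$$\mathbb E\mathcal L_{\rm test}(\hat z)-\mathcal L_{\rm test}(z^*)\le C\left(\frac{1+\sigma^2(z^*)}{\beta}+\frac\beta D\right).$$

*For (b) and (c), use MSE and let $d$ be a power of two with $2d\mid n$ and $D\le d$.*

*(b) For every $\beta\in\{1,2,\dots,\infty\}$ and every rule that selects a minimizer $\hat z$ of $\hat{\mathcal L}_\beta$ over $\mathbb R^V$,*
$$\sup_{\mathcal P}\ \mathbb E\|F_{\hat z}-f^*\|_\mu^2\ \asymp\ \min\Big\{1,\ \frac1\beta+\frac\beta D\Big\}.$$

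*(c) Every predictor $F$ computed from the graph and the training set has*
$$\sup_{\mathcal P}\ \mathbb E\|F-f^*\|_\mu^2\ge\frac1{128\sqrt D}.$$

**Answering our research question.** The worst-case risk is U-shaped in $\beta$. At $\beta\asymp\sqrt D$, mini-batch training with no explicit regularization attains the best rate available to any algorithm. Full-graph training of the same models has constant excess risk.

*Remark 4.1.* Under MSE, sampling $\beta\le d$ neighbors without replacement gives the same objective with $\beta$ replaced by $\beta(d-1)/(d-\beta)$. Theorem 3 holds with this substitution; see (6).

The usual regularizers do not always rescue full-graph training.

**Proposition 4 (Separation from Regularized Full-graph Training).** *Let $P$ be invertible and the label law arbitrary. There is a random invertible feature matrix $X$ with the following property. Any procedure that trains the model $z=XW$, and accesses $X$ only through the rows of $PX$ at labeled nodes, has expected test MSE at least $1-m/n$.*

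This includes full-graph training with any loss, optimizer, weight penalty or stopping rule. Since $X$ is invertible, the same model represents every $z$, and Theorem 3(a) applies to its mini-batch minimizer.

For example, take disjoint $(d+1)$-cliques with labels constant on each clique and $\log n\ll D\ll d$. The full-graph test MSE is at least $1-o(1)$. The mini-batch test MSE at $\beta\asymp\sqrt D$ tends to zero.

## 5 The Critical Fan-Out Size of Deep Propagation

Let the graph be regular and $2\le\beta<\infty$. Order the eigenvalues of $P$ as $1=\lambda_1\ge|\lambda_2|\ge\cdots$, with eigenvectors $\psi_j$ orthonormal in $L^2(\mu)$. Define
$$\phi(\lambda)=\frac{(\beta\lambda^2-1)_+}{(\beta-1)\lambda^2},\qquad\phi(0)=0.$$

**Theorem 5 (Spectral Cutoff).** *The following hold under both MSE and CE.*

*(a) Suppose $|\lambda_2|\le1-\varepsilon$ and $\beta\lambda_{k+1}^2\le1-\varepsilon$ for some $\varepsilon>0$. If $L\ge2\varepsilon^{-1}\log n$ and $m\ge C\log n$, then for every label law*
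$$\mathbb E\operatorname{Gap}_\beta\le C\sqrt{k/m}.$$
*Under MSE, every minimizer $\hat z$ of $\hat{\mathcal L}_\beta$ also satisfies*
$$\mathbb E\mathcal L_{\rm test}(\hat z)\le1-\sum_j\phi(\lambda_j)\langle f^*,\psi_j\rangle_\mu^2+C\sqrt{k/m}.$$

*(b) If the labels are fair coins, then for every $L\ge1$ and $m\le n$,*
$$\mathbb E\operatorname{Gap}_\beta\ge\frac cn\sum_j\phi(\lambda_j).$$

**Corollary 6 (Sharp Transition).** *Fix $d\ge3$ and $\beta\ge2$, and let $\beta_c=d^2/(4(d-1))$. With probability tending to one as $n\to\infty$, a uniformly random $d$-regular graph satisfies the following.*

- *If $\beta<\beta_c$, then $\mathbb E\operatorname{Gap}_\beta\le C/\sqrt m$ for all label laws, all $L\ge C_{d,\beta}\log n$ and all $m\ge C\log n$.*
- *If $\beta>\beta_c$, then $\mathbb E\operatorname{Gap}_\beta\ge c_{d,\beta}>0$ for fair-coin labels, all $L$ and all $m\le n$.*

**Obs. 2: The fan-out size selects which eigenvectors can be fitted.** An encoder can undo the decay $\lambda^L$ by sending messages of size $|\lambda|^{-L}$. Full-graph training charges nothing for this. Mini-batch training charges a variance of order $(\beta\lambda^2)^{-L}$ when $\beta\lambda^2<1$.

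**Implication for choosing the fan-out size.** Suppose a graph has $k$ community eigenvalues of modulus at least $\lambda_{\rm sig}$, and all others have modulus at most $\lambda_{\rm bulk}$. Choose $\lambda_{\rm sig}^{-2}<\beta<\lambda_{\rm bulk}^{-2}$. Under the conditions of Theorem 5(a), an unrestricted model then learns a positive fraction of the community signal from $O(k+\log n)$ labels.

## 6 Related Work

Liu et al. (2026) is the closest work. Other generalization bounds for node classification control the model through its norms or the stability of its training (Verma & Zhang, 2019; Cong et al., 2021; Esser et al., 2021; Tang & Liu, 2023). Cong et al. also observe empirically that dropping edges narrows the gap. Li et al. (2022) give guarantees for shallow GCNs under topology sampling. Niu et al. (2025) compare samplers through their infinite-width kernels. Wang et al. (2026) derive a gradient-variance regularizer caused by finite SGD steps on sampled subgraphs. To our knowledge, none of these gives a bound for unrestricted encoders, an optimal fan-out size or a critical one.

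That training noise acts as a regularizer is classical (Bishop, 1995; Wager et al., 2013), and Arora et al. (2021) derive capacity bounds from dropout. The kernel $q$ is the augmentation kernel of HaoChen et al. (2021) and Zhai et al. (2024). Zhai et al. obtain encoder-independent bounds for a regression with an explicit norm constraint. Here no constraint is imposed, and the number of averaged samples sets the capacity.

The threshold $\beta\lambda^2=1$ and its second-moment calculation come from Kesten & Stigum (1966); see also Mossel & Peres (2003) and Rohe (2019). Baranwal (2026) studies a Kesten–Stigum dichotomy for depth in message passing. In our setting the threshold governs overfitting, with the fan-out size as the branching number.

The proof of Theorem 1 uses an offset argument in the spirit of Liang et al. (2015). The proof of Theorem 2 combines Maurey's sampling method with neighbor samples shared between roots, as in Balın & Çatalyürek (2023).

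## 7 Conclusion

The fan-out size limits the capacity of otherwise unrestricted GNNs. Its best worst-case value is of order $\sqrt D$ for one aggregation, and it acts as a spectral cutoff for many.

The results have several limits:

- Training nodes are drawn at random, and we do not analyze optimization.
- Theorem 3 needs logarithmically many labeled neighbors, and its lower bounds are for MSE.
- Theorem 5 concerns linear propagation after the encoder.
- An unrestricted root branch, as in a large GraphSAGE model, can memorize at any fan-out size and is excluded. We therefore prove a mechanism consistent with the experiments of Liu et al., without claiming to predict their numerical thresholds.

## Appendix A. Notation and Standard Facts

Put $H(x)=x^2$ under MSE and $H(x)=\sqrt{1+x^2}-1$ under CE. In both cases $H$ is convex, and $H(x)=G(x^2)$ with $G$ concave, increasing and $G(0)=0$. Hence $H(rx)\le r^2H(x)$ for $r\ge1$.

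Both losses are nonnegative and convex. Their second derivatives are bounded above on $\mathbb R$ and bounded away from zero on $[-2,2]$. So there are constants $A,\alpha>0$ such that $\ell(\cdot,y)$ is $A$-Lipschitz and at most $A$ on $[-1,1]$, and
$$\alpha H(t-a)\le\ell(t,y)-\ell(a,y)-\ell'(a,y)(t-a)\le A(t-a)^2\qquad(|a|\le1,\ t\in\mathbb R).\tag{2}$$

For $T\subset\mathbb R^m$, let $\mathsf w(T)=\mathbb E\sup_{t\in T}\sum_i\gamma_it_i$, where the $\gamma_i$ are independent standard Gaussians. Besides textbook inequalities (Boucheron et al., 2013), we use four published results.

**F1** (Talagrand, 2014). For bounded nonempty $T$, the width $\mathsf w(T)$ is within absolute constant factors of $\inf\sup_{t\in T}\sum_{j\ge0}2^{j/2}\operatorname{dist}(t,T_j)$. The infimum is over sets $T_j\subset\mathbb R^m$ with $|T_0|=1$ and $|T_j|\le2^{2^j}$.

**F2** (Haussler, 1992). For $0<\epsilon\le1$, a subset of $[-1,1]^m$ of pseudo-dimension at most $k$ is covered by $(C/\epsilon)^{Ck}$ Euclidean balls of radius $\epsilon\sqrt m$. The image of a $k$-dimensional affine space under a coordinatewise nondecreasing map has pseudo-dimension at most $k$.

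**F3** (Warren's bound; Goldberg & Jerrum, 1995). Any $M$ polynomials of degree at most $J$ in $r$ variables realize at most $(8eJ(1+M/r))^r$ sign vectors in $\{-,0,+\}^M$.

**F4** (Friedman, 2008; McKay, 1981). Fix $d\ge3$ and let $\lambda_*=2\sqrt{d-1}/d$. For a uniformly random $d$-regular graph, $|\lambda_2|\le\lambda_*+o(1)$ in probability. The empirical eigenvalue distribution of $P$ converges in probability to a law with support $[-\lambda_*,\lambda_*]$.

## Appendix B. Proof of Theorem 1

The following two lemmas are proved in Appendix F.

**Lemma B.1.** *For every node $v$, every $z$ and every $a\in\mathbb R$,*
$$\sum_uP^L(v,u)\,H\Big(\frac{z(u)-a}{\sqrt B}\Big)\le C\,\mathbb E_{\rm tree}H(\hat f_z(v)-a).$$

**Lemma B.2.** *If $T\subset\mathbb R^m$ is bounded and nonempty and $E$ is a subspace of dimension at most $k$, then $\mathsf w(\operatorname{clip}(E+T))\le C(\mathsf w(T)+\sqrt{km})$.*

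Define
$$x_z=\frac{z-\operatorname{clip}z}{\sqrt B},\qquad\Omega(z)=\sum_u\nu(u)H(x_z(u)),\qquad\hat{\mathcal L}_{\rm clip}(z)=\frac1m\sum_i\ell(F_z(v_i),y_i).$$

*Step 1: The training set covers every node.* Let $\hat\nu(u)=\frac1m\sum_iP^L(v_i,u)$, and let $\mathcal C$ be the event that $\hat\nu\ge\nu/2$ everywhere.

The variable $q(v_i,u)$ is nonnegative, with mean $1$ and second moment at most $\kappa_0$. Thus $\mathbb Ee^{-tq(v_i,u)}\le e^{-t+t^2\kappa_0/2}$ for $t\ge0$. Chernoff's bound with $t=1/(2\kappa_0)$ and a union bound give $\Pr(\mathcal C^c)\le ne^{-m/(8\kappa_0)}$.

*Step 2: Sampling penalizes large messages.* Apply (2) with $a=F_z(v_i)$ and $t=\hat f_z(v_i)$, and average over the tree.

The linear term becomes $\ell'(a,y_i)(f_z(v_i)-a)$. It is nonnegative, because $a$ is the projection of $f_z(v_i)$ onto an interval that contains the minimizer of the loss. Also $|z(u)-a|\ge|z(u)-\operatorname{clip}z(u)|$. By Lemma B.1, there is a constant $c_0>0$ such that on $\mathcal C$,
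$$\hat{\mathcal L}_\beta(z)\ge\hat{\mathcal L}_{\rm clip}(z)+c_0\Omega(z)\qquad\text{for all }z.\tag{3}$$

*Step 3: Uniform convergence at a fixed penalty level.* Put
$$\Phi(r)=\sup_{\Omega(z)\le r}\big[\mathcal L_{\rm test}(z)-\hat{\mathcal L}_{\rm clip}(z)\big].$$
Let $E$ be the span of the vectors $(\psi_j(v_i))_i$ for $j\le k$, and let
$$T_r=\big\{(\langle q_k(v_i,\cdot),z\rangle_\nu)_i:\Omega(z)\le r\big\}.$$
If $\Omega(z)\le r$, then $(f_z(v_i))_i\in E+T_r$. Symmetrization, contraction, the comparison of Rademacher with Gaussian averages, and Lemma B.2 give
$$\mathbb E\Phi(r)\le C\sqrt{k/m}+C\,\mathbb E\sup_{\Omega(z)\le r}\langle g,z\rangle_\nu,\qquad g=\frac1m\sum_i\gamma_iq_k(v_i,\cdot).$$

When $\Omega(z)\le r$, we can write $x_z=x'+x''$ with $\|x'\|_\nu^2\le3r$ and $\|x''\|_{L^1(\nu)}\le3r$. Under MSE take $x''=0$. Under CE split according to whether $|x_z(u)|\le1$, and use $H(x)\ge\frac13\min(x^2,|x|)$.

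Since $z=\operatorname{clip}z+\sqrt Bx_z$ and $\mathbb E\|g\|_\nu^2=\tau_k/m$,
$$\mathbb E\sup_{\Omega(z)\le r}\langle g,z\rangle_\nu\le(1+\sqrt{3Br})\sqrt{\tau_k/m}+3r\sqrt B\,\mathbb E\|g\|_\infty.$$
The last term is absent under MSE. Under CE, the centered variables $\gamma_iq_k(v_i,u)$ have $j$-th absolute moment at most $\frac{j!}2\kappa_k\omega_k^{j-2}$ for $j\ge2$. Bernstein's maximal inequality gives
$$\mathbb E\|g\|_\infty\le\sqrt{2\kappa_k\log(2n)/m}+\omega_k\log(2n)/m.$$
The hypothesis on $m$ therefore makes $\sqrt B\,\mathbb E\|g\|_\infty$ as small a constant as we wish. Applying the AM–GM inequality to $\sqrt{Br\tau_k/m}$, we obtain
$$\mathbb E\Phi(r)\le C\mathcal E+\frac{c_0r}4,\qquad\mathcal E:=\sqrt{\frac{k+\tau_k}m}+\frac{B\tau_k}m.\tag{4}$$

*Step 4: All penalty levels at once.* Let $r_j=2^j/\sqrt m$ for $j\ge0$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$,
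$$\Phi(r_j)\le\mathbb E\Phi(r_j)+A\sqrt{(\log(1/\delta)+j+1)/m}\qquad\text{for all }j.$$
We have $A\sqrt{(j+1)/m}\le C/\sqrt m+c_0r_j/4$. Also $\mathcal E\ge1/\sqrt m$, since $k+\tau_k\ge1$.

Given $z$, take the least $j$ with $\Omega(z)\le r_j$, so that $r_j\le2\Omega(z)+1/\sqrt m$. Then (4) yields
$$\sup_z\big[\mathcal L_{\rm test}(z)-\hat{\mathcal L}_{\rm clip}(z)-c_0\Omega(z)\big]\le C\mathcal E+A\sqrt{\log(1/\delta)/m}.\tag{5}$$
Together, (3) and (5) prove the probability bound. For the expectation bound, integrate the tail in (5) and use $\operatorname{Gap}_\beta\le A$ on $\mathcal C^c$. ∎

## Appendix C. Proof of Theorem 2

Assume $\beta\le D$, since otherwise the bound is trivial. Put $\Gamma=n/d_{\min}\ge1$ and $\Lambda=\log(e+JD/\beta)$.

Fix the training set. Each model has a vector $\mathbf e\in[0,1]^m$ of error probabilities. Use the norm $\|\mathbf e\|_m^2=\frac1m\sum_i\mathbf e_i^2$. Let $\mathcal S$ be a set of such vectors at pairwise distances greater than $\epsilon\in(0,1]$, and put $s=\lceil48/\epsilon^2\rceil$.

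*Step 1: A shared pool of messages.* Draw a unit-intensity Poisson process on $V\times[0,1/d_{\min}]\times[0,2s\beta]$. Its expected size is $2s\beta\Gamma$.

Root $v_i$ accepts a point $(u,\xi,t)$ if $\xi\le P(v_i,u)$. It accepts a Poisson$(2s\beta)$ number of points. Given that number, their nodes, in order of $t$, are independent draws from $P(v_i,\cdot)$.

Given a model, attach to every point an independent message from $\rho_u$. Root $v_i$ divides its first $s\beta$ accepted points into $s$ consecutive groups of size $\beta$. Let $\tilde{\mathbf e}_i$ be the fraction of groups on which the classifier errs. Set $\tilde{\mathbf e}_i=0$ if there are too few points, which by Chebyshev's inequality has probability at most $2/(s\beta)$. Then
$$\mathbb E(\tilde{\mathbf e}_i-\mathbf e_i)^2\le\frac1{4s}+\frac2{s\beta}\le\frac3s.$$

Apply Markov's inequality twice. With probability at least $\frac12$, both $\|\tilde{\mathbf e}-\mathbf e\|_m\le\epsilon/2$ and the pool has at most $N=\lfloor8s\beta\Gamma\rfloor$ points.

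*Step 2: Counting.* The law of the points does not depend on the model. By averaging over $\mathcal S$, there is one pool of at most $N$ points on which at least half of $\mathcal S$ can be approximated within $\epsilon/2$, each by some choice of $\theta$ and messages. Distinct elements of $\mathcal S$ need distinct approximations.

On this pool, $\tilde{\mathbf e}$ is determined by the signs of at most $msJ$ polynomials of degree at most $J$ in $Nw+p$ variables. Since $N\ge4s\beta\Gamma$, we have $msJ/(Nw+p)\le JD/\beta$. By F3,
$$\log|\mathcal S|\le C\big(w\beta\Gamma\epsilon^{-2}+p\big)\Lambda.$$

*Step 3: Chaining.* Truncate Dudley's integral at $\epsilon_0=\sqrt{\beta/D}$. The empirical Rademacher complexity is at most
$$4\epsilon_0+\frac C{\sqrt m}\int_{\epsilon_0}^1\sqrt{(w\beta\Gamma\epsilon^{-2}+p)\Lambda}\,d\epsilon\le C\sqrt{\frac{w\beta}D+\frac pm}\,\Lambda^{3/2}.$$
Symmetrization and McDiarmid's inequality finish the proof. ∎

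## Appendix D. Proofs of Theorem 3 and Proposition 4

### D.1 Upper bounds

Inequality (2) with $a=Pz^*(v)$ gives $\mathbb E\hat{\mathcal L}_\beta(z^*)\le\mathcal L_{\rm test}(z^*)+A\sigma^2(z^*)/\beta$. Also $\mathcal L_{\rm test}(\hat z)\le\hat{\mathcal L}_\beta(z^*)+\operatorname{Gap}_\beta$. Now (1) and $2D^{-1/2}\le1/\beta+\beta/D$ prove (a).

The upper bound in (b) follows, since the excess risk never exceeds $4$.

Under MSE, with $\hat g=\frac1m\sum_iy_iq(v_i,\cdot)$, the objective is exactly
$$\hat{\mathcal L}_\beta(z)=1-2\langle\hat g,z\rangle_\mu+\Big(1-\frac1\beta\Big)\frac1m\sum_if_z(v_i)^2+\frac1\beta\|z\|_{\hat\nu}^2.\tag{6}$$
This uses only $\operatorname{Var}\hat f_z(v)=\beta^{-1}\operatorname{Var}_{P(v,\cdot)}z$. The same identity gives Lemma B.1 with $C=1$ in this case. So the MSE arguments hold for every real $\beta\ge1$, which justifies Remark 4.1.

### D.2 The hard graphs

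Let $h\le d$ be a power of two. Let $\mathsf H$ be the Sylvester matrix of order $h$, a symmetric $\pm1$ matrix with $\mathsf H^2=hI$.

Partition $V$ into *cells* $(p,j,\chi)$ of $d/h$ nodes each, where $p\le n/(2d)$, $j\le h$ and $\chi=\pm1$. Join all nodes of $(p,j,\chi)$ to all nodes of $(p,j',\chi')$ whenever $\chi\chi'=\mathsf H_{jj'}$. The graph is $d$-regular.

Call the nodes with a given $p$ a *block*, and those with a given $(p,j)$ a *pair*. In expectation, a block contains $2D$ training examples and a pair contains $N=2D/h$.

For any $z$, let $\bar z_p$ be its mean on block $p$, and let $o_{p,j}$ be the mean of $\chi z$ on pair $(p,j)$. On cell $(p,j,\chi)$,
$$Pz=\bar z_p+\chi\theta_{p,j},\qquad\theta_p=\mathsf Ho_p/h.\tag{7}$$
Since $\|\theta_p\|_2^2=\|o_p\|_2^2/h$, Jensen's inequality gives $\operatorname{avg}_p\|\theta_p\|_2^2\le\|z\|_\mu^2$.

Conversely, given $\theta$, define $z_\theta=\chi(\mathsf H\theta_p)_j$ on cell $(p,j,\chi)$. Then
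$$Pz_\theta=\chi\theta_{p,j},\qquad P(z_\theta^2)=\|\theta_p\|_2^2.\tag{8}$$
So the label law with $f^*=\chi\theta_{p,j}$ lies in $\mathcal P$ whenever all $\|\theta_p\|_2\le1$.

### D.3 Large fan-out sizes overfit

Let $h$ be the largest power of two not exceeding $\min(\beta,D)$, and let the labels be fair coins. Write $\chi_i$ for the sign of the cell of $v_i$, and set
$$\theta_{p,j}=\gamma\sum_{i:\,v_i\in(p,j)}y_i\chi_i.$$
By (8),
$$\mathbb E[y_1Pz_\theta(v_1)]=\gamma,\qquad\mathbb E(Pz_\theta(v_1))^2\le\gamma^2(1+N),\qquad\mathbb EP(z_\theta^2)(v_1)\le\gamma^2(1+2D).$$
We have $N\ge2$ and $(1+2D)/\beta\le3N/2$. Hence (6) gives $\mathbb E\hat{\mathcal L}_\beta(z_\theta)\le1-2\gamma+3N\gamma^2$. Taking $\gamma=1/(3N)$ shows that
$$\mathbb E\hat{\mathcal L}_\beta(\hat z)\le1-\frac1{3N}.$$

By (7), $F=F_{\hat z}$ is constant on cells. Let $\zeta$ equal, on each cell, $h/D$ times the sum of the training labels in that cell. Then $\frac1m\sum_iy_iF(v_i)=\langle\zeta,F\rangle_\mu$ and $\mathbb E\|\zeta\|_\mu^2=2/N$.

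Removing the sampling variance and clipping can only lower the training loss, so $\hat{\mathcal L}_\beta(\hat z)\ge1-2\langle\zeta,F\rangle_\mu$. By Cauchy–Schwarz,
$$\frac1{3N}\le2\sqrt{\frac2N\,\mathbb E\|F\|_\mu^2}.$$
Since $f^*=0$, the expected excess risk is at least $1/(72N)\ge\min(\beta,D)/(288D)$. This proves the lower bound in (b) for $\beta\ge\sqrt D/64$, including $\beta=\infty$.

### D.4 Small fan-out sizes underfit

Let $\beta<\sqrt D/64$. Choose a power of two $h\in[32\beta,64\beta)$, and take $f^*=\chi/\sqrt h$. Then $\mathbb E\hat g=Pf^*$, and $\|Pf^*\|_\mu^2=h^{-2}$ by (7). Therefore
$$\mathbb E\|\hat g\|_\mu^2\le h^{-2}+D^{-1}\le2h^{-2}.$$
With probability at least $1-\frac18-\frac1n\ge\frac38$, both $\|\hat g\|_\mu\le4/h$ and the event $\mathcal C$ hold.

Differentiate (6) along the ray through the minimizer $\hat z$. On these events,
$$\langle\hat g,\hat z\rangle_\mu\ge\frac1\beta\|\hat z\|_{\hat\nu}^2\ge\frac1{2\beta}\|\hat z\|_\mu^2.$$
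Thus $\|\hat z\|_\mu\le8\beta/h\le\frac14$. The coefficients of $\hat z$ in (7) therefore satisfy $\operatorname{avg}_p\|\theta_p\|_2^2\le\frac1{16}$.

Across the two cells of a pair, $f^*$ changes by $2/\sqrt h$, while $F_{\hat z}$ changes by at most $2|\theta_{p,j}|$. Using the triangle inequality in the second step,
$$\|F_{\hat z}-f^*\|_\mu^2\ge\frac1h\operatorname{avg}_p\sum_j\big(h^{-1/2}-|\theta_{p,j}|\big)_+^2\ge\frac1h\Big(1-\frac14\Big)^2.$$
The expected excess risk is at least $c/\beta$, which completes (b).

### D.5 The minimax lower bound

We use Assouad's method. Choose a power of two $h\in[\sqrt D,2\sqrt D)$, so that $N\le2h$. Put $\theta_0=1/(4\sqrt h)$. Take $f^*=\chi\theta_{p,j}$, where the $\theta_{p,j}$ are independent and uniform on $\{\pm\theta_0\}$.

Flipping one sign changes the law of the training set by Kullback–Leibler divergence
$$N\theta_0\log\frac{1+\theta_0}{1-\theta_0}\le3N\theta_0^2\le\frac38.$$
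By Pinsker's inequality, every estimate of that sign is wrong with probability at least $\frac14$.

Given $F$, estimate the sign by that of the mean of $\chi F$ on the pair. If it is wrong, the mean squared error of $F$ on the pair is at least $\theta_0^2$. The Bayes risk is therefore at least $\theta_0^2/4\ge1/(128\sqrt D)$. This proves (c). ∎

### D.6 Proof of Proposition 4

Let $X=P^{-1}\operatorname{diag}(\epsilon)$, where the $\epsilon_v$ are fair signs, independent of each other and of the data. The output at $v$ is $\epsilon_vW_v$.

The procedure sees $\epsilon_v$ only at labeled nodes. At any other node, $\epsilon_v$ is independent of $W$ and of the test label, so $\mathbb E(y-\epsilon_v\operatorname{clip}W_v)^2\ge1$. These nodes have total mass at least $1-m/n$. ∎

## Appendix E. Proofs of Theorem 5 and Corollary 6

*Second moment.* Let $S(z)=\mathbb E_{v\sim\mu}\mathbb E_{\rm tree}\hat f_z(v)^2$. The martingale increments in Appendix F.1 are orthogonal, and $\mu$ is stationary. Hence
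$$S(z)=\|P^Lz\|_\mu^2+\sum_{t=1}^L\beta^{-t}\big(\|P^{L-t}z\|_\mu^2-\|P^{L-t+1}z\|_\mu^2\big).$$
For $Y\in\mathbb R^V$, define
$$z_Y=\sum_{j:\,\beta\lambda_j^2>1}\lambda_j^{-L}\phi(\lambda_j)\langle Y,\psi_j\rangle_\mu\psi_j,$$
so that $P^Lz_Y=\phi(P)Y$. When $\beta\lambda^2>1$,
$$1+(1-\lambda^2)\sum_{t=1}^L(\beta\lambda^2)^{-t}\le1+\frac{1-\lambda^2}{\beta\lambda^2-1}=\frac1{\phi(\lambda)}.$$
Expanding in the eigenbasis gives
$$S(z_Y)\le\langle Y,\phi(P)Y\rangle_\mu.\tag{9}$$

*Part (a).* Here $\nu=\mu$, $s_j=|\lambda_j|^L$ and $\sum_j\psi_j(u)^2=n$ for every $u$. The hypotheses give $Bs_{k+1}^2\le(1-\varepsilon)^L\le n^{-2}$. Consequently,
$$B\tau_k\le1,\qquad B\kappa_k\le1,\qquad\sqrt B\,\omega_k\le1,\qquad\kappa_0\le1+n\lambda_2^{2L}\le2.$$
Also $k\ge1$, and $ne^{-m/16}\le32/m$ once $m\ge32\log n$. Theorem 1 now gives $\mathbb E\operatorname{Gap}_\beta\le C\sqrt{k/m}$.

Under MSE, (9) gives
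$$\mathbb E\hat{\mathcal L}_\beta(z_{f^*})=1-2\langle f^*,\phi(P)f^*\rangle_\mu+S(z_{f^*})\le1-\langle f^*,\phi(P)f^*\rangle_\mu.$$
Comparing $\hat z$ with $z_{f^*}$ proves the second claim.

*Part (b).* Let $\bar\phi=\frac1n\sum_j\phi(\lambda_j)$ and $Y=\sum_iy_i\mathbf 1_{v_i}$. The labels are independent signs and $z_Y$ is linear in $Y$, so
$$\mathbb E[y_1\hat f_{z_Y}(v_1)]=\bar\phi,\qquad\mathbb E\hat f_{z_Y}(v_1)^2=\sum_i\mathbb E\hat f_{z_{\mathbf 1_{v_i}}}(v_1)^2.$$
By (9), each term with $i\ne1$ is at most $\bar\phi/n$. The second moment at any one root is at most $nS$, so the term with $i=1$ is at most $\bar\phi$. Since $m\le n$, the sum is at most $2\bar\phi$.

For both losses, $\ell(0,y)=\ell_0$ and $\ell'(0,y)=-c_1y$ for constants $\ell_0,c_1>0$. By (2),
$$\mathbb E\hat{\mathcal L}_\beta(\gamma z_Y)\le\ell_0-c_1\gamma\bar\phi+2A\gamma^2\bar\phi.$$
With fair-coin labels, convexity shows that every predictor has test risk at least $\ell_0$. Taking $\gamma=c_1/(4A)$ gives $\mathbb E\operatorname{Gap}_\beta\ge c_1^2\bar\phi/(8A)$. ∎

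*Corollary 6.* Note that $\beta_c=\lambda_*^{-2}$. If $\beta<\beta_c$, then by F4 part (a) applies with $k=1$ and some $\varepsilon=\varepsilon(d,\beta)>0$.

If $\beta>\beta_c$, the continuous function $\phi\ge0$ is positive near $\lambda_*$. By F4, $\bar\phi$ converges in probability to a positive constant, and part (b) applies. ∎

## Appendix F. Proofs of the Main Lemmas

### F.1 Proof of Lemma B.1

For $\beta=1$ the two expectations are equal, so assume $\beta\ge2$. Let $u_x$ be the graph node at tree vertex $x$, let $x^-$ be the parent of $x$, and put $z_t=P^{L-t}z$. Then
$$M_t=\beta^{-t}\sum_{x\text{ at depth }t}z_t(u_x)$$
is a martingale with $M_0=f_z(v)$ and $M_L=\hat f_z(v)$. Its increments are
$$M_t-M_{t-1}=\beta^{-t}\sum_{x\text{ at depth }t}\xi_x,\qquad\xi_x=z_t(u_x)-z_{t-1}(u_{x^-}).$$
Given the first $t-1$ levels, the $\xi_x$ are independent and centered. Unconditionally, each has the law of $\Delta_t=z_t(U_t)-z_{t-1}(U_{t-1})$, where $(U_t)$ is the random walk from $v$.

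Put $\Theta=\mathbb EH(M_L-a)$. Jensen's inequality gives $\mathbb EH(M_t-a)\le\Theta$ for every $t$. Convexity and $H(2x)\le4H(x)$ then give $\mathbb EH(M_t-M_{t-1})\le4\Theta$.

Let $\epsilon_x$ be independent fair signs. Conditional symmetrization gives
$$\mathbb EH\Big(\tfrac12\beta^{-t}\sum_x\epsilon_x\xi_x\Big)\le\mathbb EH(M_t-M_{t-1})\le4\Theta.$$
By the Paley–Zygmund inequality, $(\sum_x\epsilon_x\xi_x)^2\ge\frac14\sum_x\xi_x^2$ with probability at least $\frac3{16}$ over the signs. Using the concavity of $G$ twice, and the fact that there are $\beta^t$ summands,
$$4\Theta\ge\frac3{256}\,\mathbb EG\Big(\beta^{-2t}\sum_x\xi_x^2\Big)\ge\frac3{256}\,\mathbb EH(\beta^{-t/2}\Delta_t).$$

Set $\Delta_0=f_z(v)-a$, so that $H(\Delta_0)\le\Theta$. Telescoping gives
$$\frac{z(U_L)-a}{\sqrt B}=\sum_{t=0}^L\beta^{-(L-t)/2}\cdot\beta^{-t/2}\Delta_t.$$
The weights $\beta^{-(L-t)/2}$ sum to a number in $[1,4]$, whatever $L$ is. Convexity and $H(rx)\le r^2H(x)$ give
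$$\mathbb EH\Big(\frac{z(U_L)-a}{\sqrt B}\Big)\le16\max_t\mathbb EH(\beta^{-t/2}\Delta_t)\le C\Theta.\qquad∎$$

### F.2 Proof of Lemma B.2

For $k=0$ this is Gaussian contraction, so assume $k\ge1$. By F1, choose sets $T_j$ with $\sup_{t\in T}\sum_j2^{j/2}\operatorname{dist}(t,T_j)\le C\,\mathsf w(T)$.

By F2, for each $t$ the set $\operatorname{clip}(E+t)$ has a net $N_j(t)$ with at most $2^{2^j}$ points and radius $C\sqrt m\,2^{-c2^j/k}$. Put $S_0=\{0\}$ and $S_{j+1}=\bigcup_{t\in T_j}N_j(t)$, so that $|S_{j+1}|\le2^{2^{j+1}}$.

Clipping is $1$-Lipschitz. So for $x\in E$ and $t\in T$,
$$\operatorname{dist}\big(\operatorname{clip}(x+t),S_{j+1}\big)\le\operatorname{dist}(t,T_j)+C\sqrt m\,2^{-c2^j/k}.$$
The distance to $S_0$ is at most $\sqrt m$, and $\sum_j2^{j/2}2^{-c2^j/k}\le C\sqrt k$. Applying F1 with the sets $S_j$ proves the lemma. ∎
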